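# Sharp Lower Bounds for Floating-point Quantization with Unbounded Exponents and Low-rank Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Saab showed that integer matrices plus rank-one matrices are dense. Existing lower bounds for approximations $W\approx Q+LR$ therefore assume a finite alphabet, and they decay with its cardinality. We prove lower bounds for an infinite, unbounded alphabet: the floating-point numbers with $p$ significant bits and arbitrary exponents. Scales and low-rank factors are unrestricted reals. For an $N\times N$ matrix with independent uniform entries and rank $1\le r=o(N/(p+\log N))$, the best approximation has the same Frobenius error, up to a factor $1+o(1)$, as rounding to nearest with one scale and one zero point. This error has order $2^{-p}$ per entry, whereas cardinality bounds give $2^{-p-b_e}$ for $b_e$ exponent bits. A construction shows that the conclusion fails once $r\gg N/p$. We also bound the layer-wise error in terms of the geometric mean of the calibration spectrum, and show that density fails at every rank below full rank. The main tool partitions $\mathbb R^k$ into $K^{O(k)}$ cells, on each of which most of $K$ given quadratic polynomials are comparable to monomials in $O(k)$ of them.

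## 1 Introduction

Post-training quantization compresses a neural network by restricting its weights to a discrete alphabet. Part of the lost accuracy can be recovered by adding a real low-rank matrix, so that a layer $W$ is replaced by $\delta Q+LR$. Zhang and Saab [1] began the study of the limits of this representation with a surprising theorem: if $Q$ ranges over all integer matrices, then rank one suffices to approximate every $W$ arbitrarily well. Large entries of $\delta Q$ cancel against large entries of $LR$, which converts dynamic range into precision. They attribute this to the unboundedness of $\mathbb Z$ and prove their lower bounds for finite alphabets.

Floating-point formats provide enormous dynamic range at little cost. With $b_e$ exponent bits, the range is about $2^{2^{b_e}}$, and microscaling formats [3] extend it further by multiplying blocks of weights by powers of two. Such data types are listed as future work in [1]. In view of the density theorem, we ask:

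> *Can a low-rank correction convert the exponent bits of a floating-point format into precision?*

We show that it cannot, for ranks up to nearly linear in the dimension, even when the exponents are unbounded.

**Notation.** The weight matrix is $W\in\mathbb R^{N\times N'}$, with $M=NN'$ and $n=\min(N,N')$. We often index its entries by $i\in[M]=\{1,\dots,M\}$. A *uniform* $W$ has independent entries uniform on $[-1,1]$. Then $W/\sqrt M$ belongs to the non-spiky class of [1]. We write $\odot$ for the entrywise product and $\|\cdot\|_\infty$ for the entrywise maximum norm. Logarithms are base two, and $c,C$ are positive absolute constants that may change between occurrences.

For an integer $p\ge1$, the floating-point alphabet is
$$\mathcal A_p=\{j2^e:\ j,e\in\mathbb Z,\ |j|\le 2^p\}.$$
It contains FP4 E2M1 for $p=2$, FP8 E4M3 for $p=4$, and BF16 for $p=8$. It is closed under multiplication by powers of two, so it absorbs power-of-two block scales of any block size.

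A *grid* is a set $\mathcal G=z+\delta\mathcal A_p$ with $z,\delta\in\mathbb R$. If $\delta\ne0$, it has $2^p$ points in each shell $u\le|x-z|<2u$, and
$$\operatorname{dist}(w,\mathcal G)\le2^{-p}|w-z|\quad(w\in\mathbb R),\qquad |x-x'|\ge2^{-p}|x-z|\quad(x\ne x'\in\mathcal G).\tag{1}$$

**Layer-wise reconstruction.** The error of $\widetilde W$ on a calibration matrix $X\in\mathbb R^{m\times N}$ is $\|X(W-\widetilde W)\|_F$. We assume that $X$ has singular values $\sigma_1\ge\dots\ge\sigma_N>0$, and set
$$g=(\sigma_1\cdots\sigma_N)^{1/N},\qquad\kappa=\sigma_1/\sigma_N,\qquad\tau=\log(4\kappa).$$
The best rank-$r$ approximation of $X$ is $X_r$, and $V_r$ holds its top $r$ right singular vectors.

### 1.1 Contributions and Roadmap

- **Failure of density.** For every $r<n$, floating-point plus rank-$r$ matrices are nowhere dense (Theorem 3.1). A bounded perturbation of the alphabet restores density in the cube at rank one (Example 3.2).

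- **Information-theoretic lower bounds.** Theorem 3.5 bounds the layer-wise error from below, with no restriction on the exponents, the scales, or the norm of the correction. Theorem 3.8 gives the exact leading constant for isotropic calibration.

- **Covering floating-point grids.** Both bounds rest on Lemma 3.4, which says that $k$ real parameters produce few distinguishable arrays of grids. Section 4 derives it from a general theorem on the magnitudes of polynomials.

- **Near optimality.** Section 5 gives matching upper bounds. It also shows that our range of ranks, $n/(p+\log M)$, cannot be extended beyond order $n/p$.

## 2 Related Work

The lower bound of [1, Theorem 3.5] applies to the alphabet $\{-B,\dots,B\}$ and to corrections of bounded Frobenius norm. The closest work to ours is by Saab, Zhang and Zhang [2]. They remove the norm constraint, allow group and low-rank scales, and obtain spectral factors involving geometric means, including for rank-deficient $X$. For a finite alphabet $\mathcal A$, $k$ real parameters and $X=I$, their bound depends on the alphabet through $|\mathcal A|^{-M/(M-k)}$. For a floating-point format this is at most of order $2^{-p-b_e}$, and it vanishes as $b_e\to\infty$. We obtain order $2^{-p}$ uniformly in $b_e$.

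Ordentlich and Polyanskiy [4] use an infinite-exponent model to analyze floating-point matrix multiplication. Gao [5] studies approximation by integer plus low-rank rational matrices with a prescribed denominator.

**Polynomials and powers of two.** Counting sign patterns to prove approximation lower bounds goes back to Warren [6]. The qualitative contrast between $\mathbb Z$ and $2^{\mathbb Z}$ is familiar from van den Dries [8], and Theorem 3.1 is an elementary instance of it. Theorem 4.2 is a quantitative relative of the Bieri–Groves theorem [9], by which the logarithmic image of a variety is asymptotically polyhedral. The cell decompositions of [10] have size polynomial in the degree when the dimension is fixed. We need the logarithm of the number of cells to be nearly linear in the dimension.

Our proof uses the isolation argument of Mulmuley, Vazirani and Vazirani [11] and a symmetry argument as in the sampling lemma of [12]. Proposition 5.2 is a digit-extraction construction in the spirit of the beta encoders of Chou and Güntürk [13].

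## 3 Information Theoretic Lower Bounds

We first show that the density theorem of [1] needs integers with unboundedly many nonzero binary digits. Large magnitude alone is not enough.

**Theorem 3.1.** *Fix $p\ge1$, $\delta>0$ and $r<n$. Consider the matrices $\delta Q+\Lambda$ such that $\operatorname{rank}\Lambda\le r$ and each entry of $Q$ is a sum of at most $p$ numbers $\pm2^e$, $e\in\mathbb Z$. This includes every $Q\in\mathcal A_p^{N\times N'}$. The closure of this set has Lebesgue measure zero. It does not contain $\delta W$ if the entries of $W$ are square roots of distinct primes.*

The proof is in Appendix A. The sparsity of the alphabet does not explain this result, as the next example shows.

**Example 3.2.** Let $W^{(0)},W^{(1)},\dots$ be dense in $[-1,1]^{N\times N'}$. Write each positive integer uniquely as $e=\nu M+(i-1)N'+j$ with $\nu\ge0$, $i\in[N]$ and $j\in[N']$. Put $a_e=2^e+W^{(\nu)}_{ij}$. For fixed $\nu$, the matrix $(2^e)_{ij}$ has rank one, and $(a_e)_{ij}-(2^e)_{ij}=W^{(\nu)}$. Thus the alphabet $\{a_e\}$, with $|a_e-2^e|\le1$, approximates the whole cube arbitrarily well at rank one.

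A quantitative bound must therefore use more than the number of letters at each scale. We prove one for the following classes.

**Definition 3.3.** A *floating-point class with $k\ge1$ parameters* is a set
$$\mathbb S=\{S(\theta)\odot Q+\Lambda(\theta):\ \theta\in\mathbb R^k,\ Q\in\mathcal A_p^{N\times N'}\},$$
where the entries of $S$ and $\Lambda$ are real polynomials of degree at most two. We put $J=M/k$ and $\mathcal G_i(\theta)=\Lambda_i(\theta)+S_i(\theta)\mathcal A_p$.

The basic example, for $r\ge1$, is
$$\mathbb S_p^r=\{\delta Q+LR:\ \delta\in\mathbb R,\ Q\in\mathcal A_p^{N\times N'},\ L\in\mathbb R^{N\times r},\ R\in\mathbb R^{r\times N'}\}.$$
It has $k=r(N+N')+1$ and $J\ge n/(3r)$. The definition also covers real per-channel, group and low-rank scales, as well as zero points.

The following covering lemma is proved in Section 4.

**Lemma 3.4.** *Let $J\ge64$, let $t\ge1$ be an integer, and let $0<h\le1\le\rho$. There are a set $\Theta\subset\mathbb R^k$ and sets $E(\theta')\subset[M]$, $\theta'\in\Theta$, with*
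$$|\Theta|\le(2^pM\rho/h)^{Ctk},\qquad|E(\theta')|\le2(7/8)^tM,$$
*such that for every $\theta\in\mathbb R^k$ some $\theta'\in\Theta$ satisfies*
$$\operatorname{dist}(x,\mathcal G_i(\theta'))\le2h\qquad\text{for all }i\notin E(\theta'),\ x\in\mathcal G_i(\theta)\cap[-\rho,\rho].$$

**Theorem 3.5 (Lower Bound on the Layer-wise Error).** *Let $\mathbb S$ be a floating-point class with $J\ge C\log\tau$. With probability at least $1-2^{-M}$, a uniform $W$ satisfies*
$$\inf_{\widetilde W\in\mathbb S}\|X(W-\widetilde W)\|_F\ \ge\ c\,\frac{g\sqrt M}{\tau}\;2^{-p}\,(2^p\kappa M)^{-C\log\tau/J}.$$

**Remark 3.6.** For $X=I$ and $r\le cn$, the theorem gives
$$\inf_{\widetilde W\in\mathbb S_p^r}\frac{\|W-\widetilde W\|_F}{\sqrt M}\ \ge\ c\,2^{-p}\,(2^pM)^{-Cr/n}.\tag{2}$$
This has the shape of the bounds in [1, 2], with $2^p$ in place of the cardinality of the alphabet, which is now infinite. The last factor is bounded below when $r\lesssim n/(p+\log M)$.

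*Proof of Theorem 3.5.* Rescale $X$ so that $g=1$. Then $\sigma_1\le\kappa$ and $\sigma_N\ge1/\kappa$. For $\xi\in(0,1]$ to be chosen, apply Lemma 3.4 with
$$\epsilon=\xi2^{-p}/\tau,\qquad h=\epsilon/\kappa,\qquad\rho=2\kappa\sqrt M,\qquad t=\lceil6\log(4\tau)\rceil.$$
Since $(7/8)^6<1/2$, every exceptional set has size at most $M/(2\tau)\le M/4$.

Suppose that $\|W\|_\infty\le1$ and $\|X(W-\widetilde W)\|_F\le\epsilon\sqrt M$ for some $\widetilde W\in\mathbb S$. Then $\|\widetilde W\|_F\le\rho$. Round its entries toward zero to obtain $Y\in(h\mathbb Z)^M$. We have
$$\|X(W-Y)\|_F\le2\epsilon\sqrt M,\qquad\sum_i|Y_i|\le2\kappa M.\tag{3}$$
Moreover, for some $\theta'\in\Theta$, each $Y_i$ belongs to
$$\Gamma_i=\begin{cases}\{y\in h\mathbb Z:\operatorname{dist}(y,\mathcal G_i(\theta'))\le3h\},&i\notin E(\theta'),\\ h\mathbb Z,&i\in E(\theta').\end{cases}$$

Fix $\theta'$, and let $m_i$ be the largest number of points of $\Gamma_i$ in an interval of length $\kappa$. By the second inequality in (3), the number of possible $Y$ is at most
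$$\exp(2M)\prod_i\sum_{y\in\Gamma_i}\exp(-|y|/\kappa)\le C^M\prod_im_i.$$

For $i\notin E(\theta')$, sort the points $x$ of $\mathcal G_i(\theta')=z+\delta\mathcal A_p$ by their distance from $z$. Each is within $3h$ of at most seven points of $h\mathbb Z$.

- Those with $|x-z|<2^ph$ account for at most $C2^p$ points of $\Gamma_i$ in total.
- Those with $2^ph\le|x-z|<\kappa$ lie in $\lceil\log(\kappa^2\tau/\xi)\rceil$ shells, each containing at most $2^p$ of them.
- Those with $|x-z|\ge\kappa$ are $2^{-p}\kappa$-separated by (1), so at most $C2^p$ lie within $3h$ of a given interval of length $\kappa$.

Hence $m_i\le C2^p\tau\xi^{-1/4}$. For $i\in E(\theta')$ we use $m_i\le2\kappa/h=2\cdot2^p\tau\kappa^2/\xi$. Since $(\kappa^2/\xi)^{|E(\theta')|}\le2^M\xi^{-M/4}$, there are at most $(C2^p\tau\xi^{-1/2})^M$ matrices $Y$ for each $\theta'$.

The map $W\mapsto(X^\top X)^{1/2}W$ preserves volume, and a ball of radius $\sqrt M$ in $\mathbb R^M$ has volume at most $5^M$. For fixed $Y$, the first inequality in (3) therefore has probability at most $(5\epsilon)^M$.

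Finally, $|\Theta|\le(2^p\kappa M/\xi)^{\beta M}$ with $\beta=C_1\log\tau/J$, and the hypothesis on $J$ gives $\beta\le1/4$. By a union bound, the probability that a suitable $\widetilde W$ exists is at most
$$|\Theta|\,(C_2\xi^{1/2})^M\le\big(C_2\,\xi^{1/4}(2^p\kappa M)^\beta\big)^M,$$
where $C_1,C_2\ge1$ are absolute. Take $\xi=(2C_2)^{-4}(2^p\kappa M)^{-4\beta}$. ∎

For isotropic calibration we can identify the constant. Let $w$ be uniform on $[-1,1]$, and let
$$D_p=\inf_{z,\delta}\ \mathbb E\operatorname{dist}(w,z+\delta\mathcal A_p)^2$$
be the distortion of the best single grid. Put $\phi_{\mathcal G}(w)=\min\{\operatorname{dist}(w,\mathcal G),7\cdot2^{-p}\}$. The next lemma is proved in Appendix A.

**Lemma 3.7.** *We have $2^{-11}4^{-p}\le D_p\le4^{-p}/12$. For every grid $\mathcal G$, either $\phi_{\mathcal G}=\operatorname{dist}(\cdot,\mathcal G)$ on $[-1,1]$, or $\mathbb E\phi_{\mathcal G}(w)^2\ge4^{-p}/2$. In both cases $\mathbb E\phi_{\mathcal G}(w)^2\ge D_p$.*

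**Theorem 3.8 (Sharp Constant).** *Let $\eta\in(0,1)$, and let $\mathbb S$ be a floating-point class with*
$$J\ge C\eta^{-2}\log(2/\eta)\,(p+\log M).$$
*With probability at least $1-2\exp(-c\eta^2M)$, a uniform $W$ satisfies*
$$\inf_{\widetilde W\in\mathbb S}\|W-\widetilde W\|_F^2\ge(1-\eta)MD_p,$$
*while rounding all its entries to one fixed grid gives squared error at most $(1+\eta)MD_p$.*

A matrix with entries in one grid belongs to $\mathbb S_p^1$. So for $1\le r=o(n/(p+\log M))$, the optimal squared error over $\mathbb S_p^r$ is $(1+o(1))MD_p$ with high probability.

*Proof.* Apply Lemma 3.4 with $\rho=5$, $h=\eta2^pD_p/84$ and $t=\lceil6\log(6/\eta)\rceil$. The exceptional sets have size at most $\eta M/3$. By Lemma 3.7 and $\eta^{-2}\le J\le M$,
$$\log|\Theta|\le Ck\log(2/\eta)(p+\log M).$$

Fix $\theta'\in\Theta$. The variables $\phi_{\mathcal G_i(\theta')}(W_i)^2$ are independent, lie in $[0,CD_p]$, and have means at least $D_p$. Hoeffding's inequality gives
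$$\sum_{i\notin E(\theta')}\phi_{\mathcal G_i(\theta')}(W_i)^2\ge(1-2\eta/3)MD_p\tag{4}$$
except with probability $\exp(-c\eta^2M)$. The hypothesis on $J$ permits a union bound over $\Theta$.

Now take any $\theta$, its representative $\theta'$, and $i\notin E(\theta')$. A grid point within $7\cdot2^{-p}$ of $W_i$ lies in $[-5,5]$. Hence $\phi_{\mathcal G_i(\theta')}(W_i)\le\phi_{\mathcal G_i(\theta)}(W_i)+2h$, and
$$\operatorname{dist}(W_i,\mathcal G_i(\theta))^2\ge\phi_{\mathcal G_i(\theta')}(W_i)^2-28h2^{-p}=\phi_{\mathcal G_i(\theta')}(W_i)^2-\eta D_p/3.$$
Summing and using (4) proves the lower bound.

For the upper bound, choose a grid with distortion at most $(1+\eta/2)D_p<4^{-p}/2$. It falls under the first case of Lemma 3.7. Its squared errors are thus bounded by $CD_p$, and Hoeffding's inequality applies again. ∎

## 4 Covering Floating-point Grids

This section proves Lemma 3.4. We recall Warren's bound, prove a structure theorem for the magnitudes of polynomials, and then combine the two.

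### 4.1 Sign Patterns

**Theorem 4.1 (Warren [6]; see [7] for zero signs).** *A list of $K\ge v$ real polynomials of degree at most $d\ge1$ in $v$ variables realizes at most $(8\mathrm edK/v)^v$ sign vectors in $\{-1,0,1\}^K$.*

Repeating each polynomial $v$ times gives the bound $(8\mathrm edK)^v$ for every $K\ge1$.

For a finite format, one can compare each point $\Lambda_i+S_iq$ with a mesh and apply Theorem 4.1 directly. This costs a factor $2^{Cb_ek}$ in Lemma 3.4 and gives nothing for $\mathcal A_p$. We will show instead that most of the relevant exponents are integer combinations of $O(k)$ basic exponents, and that few systems of combinations occur. The basic powers of two can then be treated as additional real variables.

### 4.2 The Monomial Construction

**Theorem 4.2.** *Let $P_1,\dots,P_K$ be real polynomials of degree at most two in $k$ variables. Let $s=64k\le K$, and let $t\ge1$ be an integer. Then $\mathbb R^k$ can be partitioned into at most $K^{Ctk}$ cells with the following properties. On each cell every $P_i$ has constant sign, and there are sets $T,E\subset[K]$ with*
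$$|T|\le ts,\qquad|E|\le(7/8)^tK,\qquad P_j\ne0\ \text{ for }j\in T.$$
*For each $i\notin E$ with $P_i\ne0$, there are $c_i\in\mathbb R$ and $\gamma_{ij}\in\{-1,0,1\}$ such that, throughout the cell,*
$$\Big|\log|P_i|-c_i-\sum_{j\in T}\gamma_{ij}\log|P_j|\Big|\le1.\tag{5}$$

The bounds do not depend on the coefficients of the polynomials. The theorem follows by iterating a lemma that handles a fixed fraction of the indices.

**Lemma 4.3.** *In this setting, let $U\subset[K]$ have $|U|\ge s$. Let $\Omega\subset\mathbb R^k$ be a nonempty set on which no $P_i$, $i\in U$, has a zero. Then $\Omega$ splits into at most $K^{Ck}$ cells. Each has sets $T\subset U$ and $G\subset U\setminus T$, with $|T|=s-1$ and $|G|\ge|U\setminus T|/8$, such that a relation (5) holds on the cell for every $i\in G$.*

*Proof.* **Step 1: identities supported on a code.** By Hoeffding's inequality, a Hamming ball of radius $s/4$ contains at most a fraction $\exp(-s/8)$ of $\{0,1\}^s$. A greedy choice therefore gives $\mathcal C\subset\{0,1\}^s$ with $|\mathcal C|\ge\exp(8k)$ and pairwise distances greater than $s/4$.

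For $I=\{i_1<\dots<i_s\}\subset U$ and $\alpha\in\mathcal C$, put $P_I^{2\alpha}=\prod_{u=1}^sP_{i_u}^{2\alpha_u}$. These polynomials have degree at most $4s=256k$, so they lie in a space of dimension
$$\binom{257k}{k}\le(257\mathrm e)^k<\exp(8k).$$
Thus they are linearly dependent. All are positive on $\Omega$, so a dependence has coefficients of both signs. For each $I$, fix one identity
$$\sum_{\alpha\in\mathcal C_I^+}x_{I,\alpha}=\sum_{\alpha\in\mathcal C_I^-}x_{I,\alpha},\qquad x_{I,\alpha}=c_{I,\alpha}P_I^{2\alpha},\tag{6}$$
where $c_{I,\alpha}>0$ and the sets $\mathcal C_I^\pm\subset\mathcal C$ are disjoint and nonempty.

**Step 2: identifying a large term on each side.** For $\omega\in[8s]^s$ and $u\in[s]$, define the polynomials
$$F^\pm_{I,\omega,u}=\sum_{\alpha\in\mathcal C_I^\pm}(2\alpha_u-1)\,2^{s\langle\omega,\alpha\rangle}x_{I,\alpha}.$$
Given $\theta\in\Omega$, let $\alpha^\pm\in\{0,1\}^s$ have $u$-th coordinate $1$ exactly when $F^\pm_{I,\omega,u}(\theta)>0$. Call $(I,\omega)$ *good at $\theta$* if $\alpha^+\in\mathcal C_I^+$, $\alpha^-\in\mathcal C_I^-$, and
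$$\big|\log x_{I,\alpha^+}(\theta)-\log x_{I,\alpha^-}(\theta)\big|\le9s^3.\tag{7}$$
We claim that, for fixed $I$ and $\theta$, a uniformly random $\omega$ is good with probability at least $1/2$.

Give $\alpha$ the score $s\langle\omega,\alpha\rangle+\log x_{I,\alpha}(\theta)$. Fix a side of (6) and a position $u$. Let $\Delta$ be the best score on that side with $\alpha_u=1$, minus the best with $\alpha_u=0$. If either set is empty, then $\Delta=\pm\infty$. Otherwise, conditional on the other coordinates of $\omega$, it equals $s\omega_u$ plus a constant. So $|\Delta|<s$ for at most two of the $8s$ values of $\omega_u$. With probability at least $1/2$, we have $|\Delta|\ge s$ for both sides and all $u$.

On this event, the top-scoring word on each side beats every other word on that side by at least $s$, as one sees from a position where they differ. There are fewer than $2^s$ other words, so its term determines the sign of every $F^\pm_{I,\omega,u}$. The top-scoring words are therefore $\alpha^\pm$.

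Let $\Sigma$ be the common value of the two sides of (6). Since $0\le s\langle\omega,\alpha\rangle\le8s^3$, both numbers $x_{I,\alpha^\pm}(\theta)$ lie in $[2^{-8s^3-s}\Sigma,\Sigma]$. This gives (7) and proves the claim.

**Step 3: a common base.** For $T\subset U$ of size $s-1$, let $G(T,\omega,\theta)$ consist of those $i\in U\setminus T$ for which $(T\cup\{i\},\omega)$ is good at $\theta$ and the associated words $\alpha^\pm$ differ in the position occupied by $i$.

Fix $\theta$. Choose $T$ uniformly, then $i\in U\setminus T$ uniformly, and $\omega$ uniformly and independently. Conditional on $I=T\cup\{i\}$ and $\omega$, the index $i$ is uniform in $I$, while $\alpha^\pm$ are fixed. In the good case these are distinct codewords, so they differ in more than a quarter of the positions. Hence $i\in G(T,\omega,\theta)$ with probability at least $1/8$. We can thus assign to each $\theta\in\Omega$ a pair $(T,\omega)$ with $|G(T,\omega,\theta)|\ge|U\setminus T|/8$.

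**Step 4: counting cells.** Partition $\Omega$ successively by the following data.

1. The assigned pair $(T,\omega)$. There are at most $K^s(8s)^s$ choices.
2. The signs of $F^\pm_{I,\omega,u}$ for all $u\in[s]$ and all $I=T\cup\{i\}$, $i\in U\setminus T$. These at most $2sK$ signs fix $\alpha^\pm$ for every $i$.
3. For each such $I$ with $\alpha^\pm\in\mathcal C_I^\pm$, the signs of $x_{I,\alpha^+}-2^\ell x_{I,\alpha^-}$ for all integers $|\ell|\le9s^3$. These are at most $19s^3K$ signs.

All these polynomials have degree at most $4s$ in $k$ variables. Theorem 4.1 and $s\le K$ bound the number of cells by $K^{Ck}$.

On each cell $G=G(T,\omega,\theta)$ is constant. For $i\in G$, the quantity
$$\log\frac{x_{I,\alpha^+}}{x_{I,\alpha^-}}=\log\frac{c_{I,\alpha^+}}{c_{I,\alpha^-}}+2\sum_{u=1}^s(\alpha^+_u-\alpha^-_u)\log|P_{i_u}|$$
stays in an interval of length one. The coefficient of $\log|P_i|$ is $\pm2$, and dividing by it gives (5). ∎

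*Proof of Theorem 4.2.* First partition by the signs of the $P_i$, which gives at most $K^{Ck}$ cells. In each, let $U$ index the nonzero polynomials and start with an empty base set.

Repeat the following at most $t$ times in every cell. If $|U|<s$, move all of $U$ into the base set and stop. Otherwise apply Lemma 4.3, add its set $T$ to the base set, and remove $T\cup G$ from $U$. Each round multiplies the number of cells by at most $K^{Ck}$ and multiplies $|U|$ by at most $7/8$. Take the final base set as $T$ and the final $U$ as $E$. For indices in the base set, (5) is trivial. ∎

### 4.3 Proof of Lemma 3.4

Apply Theorem 4.2 to the $K=2M$ polynomials $S_i,\Lambda_i$. In a given cell, call $i\in[M]$ exceptional if $S_i$ or $\Lambda_i$ is indexed by $E$. At most $2(7/8)^tM$ indices are exceptional.

For $j\in T$ put $y_j=2^{\lfloor\log|P_j(\theta)|\rfloor}$. Refine the cell so that the fractional part of each $\log|P_j|$, $j\in T$, stays in an interval of length $1/K$. This creates at most $K^{ts}$ pieces. By (5), each nonzero $P\in\{S_i,\Lambda_i\}$ with $i$ nonexceptional then satisfies
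$$\tfrac18\le|P|/\widehat P\le8,\qquad\widehat P=2^a\prod_{j\in T}y_j^{\gamma_j},$$
where $a\in\mathbb Z$ and $\gamma_j\in\{-1,0,1\}$ are constant on the piece. Indeed, the logarithmic error is at most $1$ from (5), $1$ from the fractional parts, and $1/2$ from rounding the constant. The value of $\widehat P$ is always an exact power of two.

Let $\mathcal F=\{f\in\mathcal A_p:2^{-7}h\le|f|\le2^7\rho\}$, so that $|\mathcal F|\le2^p(15+\log(\rho/h))$. For nonexceptional $i$, define the *candidates*
$$\Lambda_i,\qquad\Lambda_i+S_i\,f/\widehat S_i,\qquad\Lambda_i+S_i\,f\widehat\Lambda_i/\widehat S_i\qquad(f\in\mathcal F),$$
omitting any expression that involves $\widehat P$ with $P=0$. Every candidate lies in $\mathcal G_i(\theta)$, because $\mathcal A_p$ is invariant under powers of two.

Conversely, every $x=\Lambda_i+S_iq\in[-\rho,\rho]$ with $q\in\mathcal A_p$ is within $h$ of a candidate.

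- If $|S_iq|\le h$, take the first candidate.
- If $|S_iq|>h$ and $|\Lambda_i|\le2\rho$, then $f=q\widehat S_i$ has $h/8\le|f|\le24\rho$. So $x$ is a candidate of the second kind.
- If $|\Lambda_i|>2\rho$, then $\frac12\le|S_iq|/|\Lambda_i|\le2$. Thus $f=q\widehat S_i/\widehat\Lambda_i$ has $2^{-7}\le|f|\le2^7$, and $x$ is a candidate of the third kind.

Refine each piece by the signs of all differences between a candidate and a mesh point $\ell h$, where $\ell\in\mathbb Z$ and $|\ell|\le\rho/h+2$. After multiplication by $\prod_{j\in T}y_j^2>0$, these differences are polynomials of degree at most $2+8M$ in $(\theta,y)$. There are at most $(2^pM\rho/h)^C$ of them, in at most $65tk$ variables. Letting $y$ vary freely can only add sign vectors. By Theorem 4.1, the total number of pieces is at most $(2^pM\rho/h)^{Ctk}$.

Form $\Theta$ by choosing one point $\theta'$ in each piece, and let $E(\theta')$ be its set of exceptional indices. Suppose that $\theta$ lies in the same piece, $i\notin E(\theta')$, and $x\in\mathcal G_i(\theta)\cap[-\rho,\rho]$. Some candidate at $\theta$ is within $h$ of $x$, so it lies within the range of the mesh. The same candidate at $\theta'$ lies in the same mesh interval and belongs to $\mathcal G_i(\theta')$. Hence $\operatorname{dist}(x,\mathcal G_i(\theta'))\le2h$. ∎

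## 5 Near Optimality of the Lower Bounds

Both constructions below use only integers of magnitude at most $2^p$. They are available in $\mathcal A_p$ and in any finite format containing a scaled copy of these integers.

### 5.1 Small Rank Budgets

**Corollary 5.1.** *If $1\le r\le cn/(p+\log M)$, then*
$$c\,4^{-p}M\sigma_N^2\ \le\ \sup_{\|W\|_\infty\le1}\ \inf_{\widetilde W\in\mathbb S_p^r}\|X(W-\widetilde W)\|_F^2\ \le\ \frac{4^{-p}N'}4\,\|X-X_r\|_F^2.$$

*Proof.* The lower bound follows from (2) and $\|XA\|_F\ge\sigma_N\|A\|_F$. For the upper bound, let $\delta=2^{-p}$ and obtain $\delta Q$ by independent unbiased rounding of each entry to an adjacent point of $\delta\mathbb Z$. With $LR=V_rV_r^\top(W-\delta Q)$, the output error is $(X-X_r)(W-\delta Q)$. The entries of $W-\delta Q$ are independent and centered, with variance at most $\delta^2/4$. Taking expectations gives the claim. ∎

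The right side is the guarantee of GPTQ-intrinsic LoRA [1] at step size $2^{-p}$. Under the flat-tail assumption $\sigma_{r+1}\lesssim\sigma_N$ of [1, Section 4.4], the two sides agree up to constants. That guarantee therefore remains order-optimal against competitors with an arbitrary exponent for every weight and a correction of arbitrary norm.

### 5.2 Larger Rank Budgets

**Proposition 5.2.** *Let $p\ge2$ and $1\le r<n$. Every $W$ with $\|W\|_\infty\le1$ has an approximation $\widetilde W\in\mathbb S_p^r$ with*
$$\|W-\widetilde W\|_\infty\le16\cdot2^{-p(1+r/n)}.$$

The proof is in Appendix A. When $pr/n\to\infty$, this error is $o(2^{-p})$, so Theorem 3.8 and Corollary 5.1 cannot extend to such ranks.

When $p\gtrsim\log M$, the threshold rank therefore has order exactly $n/p$. In that case (2) and Proposition 5.2 show that, for all $r\le cn$, the best worst-case accuracy is $p+\Theta(pr/n)\pm O(1)$ bits per weight, whatever the exponent range.

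## 6 Conclusions and Future Work

Lower bounds for low-precision plus low-rank approximation need neither a finite alphabet nor bounded magnitudes. For floating-point numbers and non-spiky weights, the number of significant bits determines the error up to nearly linear rank. For uniform weights and isotropic calibration, one scale and one zero point are then asymptotically optimal.

Our absolute constants are not optimized, so the improvement over cardinality bounds is asymptotic and is not a numerical claim about present formats. We do not know whether $\log M$ can be removed from the rank condition. Theorem 3.5 also requires full column rank, and a version for rank-deficient $X$, as in [2], would be useful. Finally, Theorem 3.1 suggests a quantitative question: how many nonzero binary digits per entry are needed to reach a given accuracy at a given rank?

## A Proofs

### A.1 Proof of Theorem 3.1

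By rescaling and passing to a fixed submatrix, we may assume that $\delta=1$ and $N=N'=r+1$. Suppose that $W_\nu=Q_\nu+\Lambda_\nu\to W$. The polynomial $f_\nu(Z)=\det(Z-Q_\nu)$ is nonzero, has degree at most one in each entry of $Z$, and vanishes at $W_\nu$.

Expanding the determinant gives
$$f_\nu=\sum_{a=1}^A2^{e_{a,\nu}}g_{a,\nu},$$
where $A$ depends only on $p$ and $r$, the exponents are integers, and each $g_{a,\nu}$ is zero or a signed multilinear monomial. Pass to a subsequence on which every $g_{a,\nu}$ is independent of $\nu$, and every difference $e_{a,\nu}-e_{b,\nu}$ is constant or tends to $\pm\infty$.

Merge the terms whose exponents have constant differences, and discard the groups that sum to zero. At least one group remains, since $f_\nu\ne0$. Each remaining group is a power of two times a fixed nonzero polynomial with rational coefficients. After division by the dominant power, $f_\nu$ converges coefficientwise to one such polynomial $f$. Therefore $f(W)=0$.

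The closure thus lies in a countable union of zero sets of nonzero polynomials, which has measure zero. If the entries of $W$ are square roots of distinct primes, its multilinear monomials are square roots of distinct squarefree integers. These are linearly independent over $\mathbb Q$, so $f(W)=0$ is impossible. ∎

### A.2 Proof of Lemma 3.7

Since $\mathcal A_p$ contains $2^{-p}\mathbb Z\cap[-1,1]$, we have $D_p\le4^{-p}/12$.

We use the following observation twice. The $\zeta/4$-neighborhood of a $\zeta$-separated set covers at most half of any interval of length $\zeta$. Indeed, the interval either meets at most one component of the neighborhood, or contains a gap of length at least $\zeta/2$.

Let $\mathcal G=z+\delta\mathcal A_p$, and assume by symmetry that $z\le0$. By (1), its points in $[1/4,\infty)$ are $2^{-p-2}$-separated. This is vacuously true if $\delta=0$. At least half of $[1/2,1]$ is therefore at distance at least $2^{-p-4}$ from $\mathcal G$. Hence $D_p\ge\frac18\cdot2^{-2p-8}$.

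If $\delta\ne0$ and $|z|\le6$, then (1) gives $\operatorname{dist}(w,\mathcal G)\le7\cdot2^{-p}$ on $[-1,1]$, which is the first case. Otherwise the points of $\mathcal G$ in $[-2,2]$ are $4\cdot2^{-p}$-separated. Split $[-1,1]$ into $2^{p-1}$ intervals of that length. The observation shows that $\phi_{\mathcal G}(w)\ge2^{-p}$ with probability at least $1/2$, which gives the second case. ∎

### A.3 Proof of Proposition 5.2

By transposition, assume that $N=n$. Put $\delta=2^{2-p}$ and $\beta=\lfloor2^{(p-1)r/n}\rfloor\ge1$. Split the rows into at most $r$ blocks, each of size $\ell\le\lceil n/r\rceil$. Then $\beta^{\ell-1}\le2^{p-1}$.

Let $(w_1,\dots,w_\ell)$ be one column of one block. Write
$$w_i/\delta=z_i+a_i/\beta+\epsilon_i,\qquad z_i\in\mathbb Z,\quad a_i\in\{0,\dots,\beta-1\},\quad0\le\epsilon_i<1/\beta.$$
Set $x=\sum_{j=1}^\ell a_j\beta^{-j}$. Then
$$\beta^{i-1}x=u_i+a_i/\beta+\epsilon_i',\qquad u_i\in\mathbb Z\cap[0,\beta^{i-1}),\quad0\le\epsilon_i'<1/\beta.$$
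The integers $q_i=z_i-u_i$ satisfy $|q_i|\le2^{p-2}+2^{p-1}\le2^p$, and
$$|w_i-\delta q_i-\delta\beta^{i-1}x|\le\delta/\beta\le2^{3-p}\,2^{-(p-1)r/n}\le16\cdot2^{-p(1+r/n)}.$$
Within a block, every column of the correction is a multiple of $(1,\beta,\dots,\beta^{\ell-1})^\top$. The whole correction therefore has rank at most $r$. ∎
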